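# Constrained Decompositions of Integer Matrices into Few Segments: Sublogarithmic Approximation and Almost Polynomial Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multileaf collimator delivers a non-negative integer $M\times N$ matrix as a combination, with positive integer coefficients, of binary matrices called segments. Engelbeen and Fiorini showed that a single method minimizes the sum of the coefficients (the beam-on time) under the interleaf distance constraint and under the interleaf motion constraint. We show that the two constraints behave very differently when the number of segments is minimized. Let $h$ be the largest entry of the matrix. Under the interleaf distance constraint with any bound $c\ge1$, we give a deterministic polynomial-time $O(\log h/\log\log h)$-approximation algorithm. This improves on the logarithmic ratios known for the unconstrained problem. Under the interleaf motion constraint, we prove that for every $\varepsilon>0$ it is NP-hard to approximate the number of segments within a factor $2^{\log^{1-\varepsilon}(MNh)}$. The hardness holds for matrices with one non-zero entry per row, and it persists when only decompositions of minimum beam-on time are allowed.

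**Keywords:** Decomposition of integer matrices, multileaf collimator, segment minimization, approximation algorithms, hardness of approximation.

## 1 Introduction

In step-and-shoot radiation therapy, the dose prescribed for one beam angle is an $M\times N$ matrix $I=(i_{mn})$ of non-negative integers. The beam is shaped by a multileaf collimator, which has a left and a right leaf for each row. If the leaves of row $m$ are in positions $1\le\ell_m\le r_m\le N+1$, then entry $(m,n)$ is irradiated exactly when $\ell_m\le n<r_m$. The resulting binary matrix, together with the leaf positions, is a *segment*. A *decomposition* of $I$ is an expression

$$I=\alpha_1S_1+\dots+\alpha_KS_K$$

in which the $S_k$ are segments and the $\alpha_k$ are positive integers.

The length of a session depends on the *beam-on time* $\sum_k\alpha_k$. It also depends on the number $K$ of segments, because the beam is interrupted whenever the leaves move. This paper is about minimizing $K$. We write $OPT$ for the minimum.

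Assume that $I\neq0$, and put $i_{m0}=i_{m,N+1}=0$. Let $h$ be the largest entry of $I$, and let $D\le h$ be the largest value of $|i_{mn}-i_{m,n-1}|$. Logarithms are in base 2. Inside approximation ratios, $h$ and $D$ are read as $4$ if they are smaller than $4$.

Minimizing the number of segments is strongly NP-hard (Baatar, Hamacher, Ehrgott and Woeginger [2]) and APX-hard (Bansal *et al.* [3]), already for one row. Exact algorithms are known for bounded $h$ [4, 13]. For general matrices, Luan, Saia and Young [15] obtained the ratios $O(\log h)$ and $O(\log D)$. Biedl *et al.* [5] improved the constants, and these are the best guarantees we know of.

Those algorithms rest on the following observation of [15]. A *marker* of row $m$ is a position $n$ with $i_{mn}\ne i_{m,n-1}$.

**Lemma 1.1.** *A linear combination of $K$ segments has at most $2K$ markers in each row. If its entries are integers in $[0,H]$, where $H\ge1$, then a decomposition with at most $K(1+\log H)$ segments can be found in polynomial time.*

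*Proof.* Markers occur only at leaf positions. Expand the entries in base 2. Each digit matrix has at most $2K$ markers per row, hence at most $K$ blocks of ones per row. It is therefore a sum of at most $K$ segments. □

Some collimators cannot form every segment. The *interleaf distance constraint* with integer bound $c\geq1$ requires

$$|\ell_m-\ell_{m'}|\le c\quad\text{and}\quad|r_m-r_{m'}|\le c\qquad\forall m,m'.$$

The *interleaf motion constraint* requires

$$\ell_m\le r_{m+1}\quad\text{and}\quad\ell_{m+1}\le r_m\qquad\forall m<M.$$

Both apply also to closed rows, that is, rows with $\ell_m=r_m$. For example, the matrix

$$\begin{pmatrix}1&0&0&0&0\\0&0&1&0&0\\0&0&0&0&1\end{pmatrix}$$

is a single segment. It needs two segments under the distance constraint with $c=2$, and three under the motion constraint.

The beam-on time can be minimized in polynomial time under the motion constraint [2, 12]. Engelbeen and Fiorini [8] did the same for the distance constraint, and showed that both problems ask for an optimal potential in a network. A decomposition of minimum beam-on time has at most $h\cdot OPT$ segments. We are not aware of a sublinear guarantee in terms of $h$ under either constraint, nor of any hardness of approximation beyond that of the one-row case.

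Our first result is an $O(\log h/\log\log h)$-approximation under the distance constraint (Theorem 3.7). Without constraints we obtain the ratio $O(\log D/\log\log D)$, and even a constant ratio whenever $D$ is at most a fixed power of $OPT$. These algorithms do not control the beam-on time, and their constants are large. We also show that a ratio $o(\log h/\log\log h)$ would give an unexpectedly fast algorithm for a planted $k$-SUM problem with long numbers (Proposition 3.8).

Our second result is that the motion constraint admits no comparable guarantee. For every $\varepsilon>0$, approximation within $2^{\log^{1-\varepsilon}(MNh)}$ is NP-hard (Theorem 4.3). In particular, no polylogarithmic ratio is possible unless P = NP. The same holds for the lexicographic problem, which asks for the fewest segments among decompositions of minimum beam-on time.

The two results come from different models. Under the distance constraint, a segment is constant on all but a few vertical strips, and the strips can be treated separately. Under the motion constraint, a segment can be forced to travel across the whole matrix. Its coefficient then determines the entries through which it can pass, so coefficients of different magnitudes behave like different commodities in a network.

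Section 2 develops these two models. Section 3 contains the approximation algorithms, and Section 4 proves the hardness result.

## 2 Modeling the Constrained Problems

### 2.1 The Interleaf Distance Constraint

We first show that this constraint costs only a constant factor in the approximation ratio.

**Proposition 2.1.** *Suppose that the unconstrained problem has a polynomial-time algorithm with ratio $f(h)$ on matrices with entries at most $h$. Then the ratio $O(f(h))$ is attainable in polynomial time under the distance constraint, and the ratio $O(c\,f(h))$ under both constraints together.*

*Proof.* Put $w=c$ in the first case and $w=1$ in the second. Cut $I$ into strips of $w$ consecutive columns, the last strip being possibly narrower. A segment supported in one strip is admissible if we close its unused rows at the left boundary of the strip.

Call a strip *uniform* if all its entries are equal. Deliver each maximal run of uniform strips having the same positive value by one rectangle of full height. Apply the unconstrained algorithm to each non-uniform strip.

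To analyze this, take an optimal constrained decomposition. The left leaves of any of its segments lie in some interval $[p,p+c]$, and the right leaves in some $[q,q+c]$. Say that the segment *touches* the strips meeting the columns $p,\dots,p+c-1$ or $q,\dots,q+c-1$. It touches at most $\tau=2(c/w+1)$ strips. It is constant on any union of consecutive strips that it does not touch.

A non-uniform strip is thus touched by some number $k\ge1$ of segments. The other segments contribute a constant to it, so its unconstrained optimum is at most $k+1\le2k$. These optima add up to at most $2\tau\,OPT$. Moreover, two adjacent strips touched by no segment belong to the same run, so there are at most $2\tau\,OPT+1$ runs. In total we use $O(\tau f(h)\,OPT)$ segments. □

### 2.2 The Interleaf Motion Constraint

We now show that this constraint can express a routing problem.

A *layer* is a finite sequence of *boxes*, each with a positive integer capacity. A *program* is a sequence of layers, each obtained from the previous one by one of three moves:

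- *merging* two adjacent boxes into one, whose capacity is the sum of theirs;
- *splitting* a box, which is the reverse move;
- *resizing* a box, which includes inserting it (from capacity 0) and deleting it (to capacity 0).

To *swap* two adjacent boxes is to merge them and then split them in the opposite order.

A *route* selects one box in every layer. It stays in its box, except that it passes from a merged box to the union, and from a split box to either part. In particular, it never occupies a box that has just been inserted or is about to be deleted.

A *routing* is a family of routes with positive integer weights such that the total weight in each box, called its *load*, is at most the capacity. The *size* of a routing is its number of routes, and its *value* is their total weight.

A program without resizing is *tight*. All its layers have the same total capacity $F$, and a routing of value $F$ is called *full*. Unused capacity is conserved by merges and splits. Hence any routing of a tight program can be completed to a full one by adding routes of weight 1.

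**Proposition 2.2.** *Given a tight program of total capacity $F$, one can construct a matrix $I$ with one non-zero entry per row and with $h\le N$, in time polynomial in $F$ and the number of layers, such that the following holds under the motion constraint. The minimum number of segments equals the minimum size of a full routing, and it is attained by a decomposition of minimum beam-on time.*

*Proof.* Let $\Lambda=2F^2$. A *period* consists of $\Lambda$ copies of the first layer, called the *stretch*, followed by the program and then by the program in reverse. The columns of $I$ are the layers of $2F+1$ consecutive periods.

Lay out the boxes of each column consecutively on $[0,F]$, so that a box $u$ occupies an interval $[u^-,u^+]$ whose length is its capacity. We define a total order $\prec$ on all boxes that agrees with the left-to-right order in each column and satisfies

$$u\prec v\iff u^-<v^+\qquad(u\text{ in column }j,\ v\text{ in column }j+1).\tag{1}$$

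Suppose that the first $j$ columns have been ordered. Take the boxes $v$ of column $j+1$ from left to right. Insert each one immediately before the first box $u$ of column $j$ with $u^-\ge v^+$, or at the end if there is none. This gives (1).

The matrix $I$ has one row for each box, in the order $\prec$. That row contains the capacity of the box in the column of the box, and zeros elsewhere.

The motion constraint says that the closed intervals $[\ell_m,r_m]$ of adjacent rows intersect. In particular, consecutive closed rows are closed at the same position. It follows that the admissible segments supported on the non-zero entries of $I$ are exactly the $\prec$-increasing sequences of boxes in which the columns of consecutive boxes differ by at most one. This property is preserved when a sequence is restricted to an interval of columns.

A full routing extends to all columns: each route stays in place along the stretches and retraces itself in the reversed programs. By (1), each route is then an admissible segment. We obtain a decomposition with beam-on time $F$ and at most as many segments as routes. In particular, $OPT\le F$.

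Next consider a stretch, and write $(i,j)$ for the $i$-th box of its $j$-th column. Suppose that a segment, restricted to the stretch, passes from $(i,j)$ to $(i',j')$. By (1) and the order within columns, either $j'=j+1$ and $i'\ge i$, or $j'\in\{j-1,j\}$ and $i'>i$. Thus $2i+j$ increases strictly, and the segment contains at most $\Lambda+2F$ boxes of the stretch. In any decomposition, the segments meeting the stretch therefore have total weight at least

$$\frac{F\Lambda}{\Lambda+2F}=\frac{F^2}{F+1}>F-1.\tag{2}$$

So the minimum beam-on time is $F$.

Finally, take a decomposition with $OPT\le F$ segments. The columns met by a segment form an interval. Some period contains no endpoint of any of these intervals, so every segment meeting this period meets all its columns. By (2), these segments have total weight at least $F$. Since every column sums to $F$, their total weight is exactly $F$, and each has exactly one box in each column of the period.

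Each of these segments therefore visits the columns of the period monotonically. It cannot go from right to left, since $i$ would then take $\Lambda>F$ distinct values along the stretch. So its boxes $u,v$ in consecutive columns satisfy $u^-<v^+$.

Let $p$ be a box boundary common to two consecutive columns. A segment whose box is to the right of $p$ in the first column is still to the right of $p$ in the second. The weight to the right of $p$ is $F-p$ in both columns, so no segment crosses $p$ in the other direction either. The two layers are equal or differ by a merge or a split, and thus the segments obey the rules for routes. They form a full routing of size at most $OPT$. □

Resizing can be simulated by boxes of capacity 1.

**Lemma 2.3.** *Let $\Pi$ be a program. Let $F_0$ be the total capacity of its first layer, and $F$ the largest total capacity of a layer. One can construct a tight program $\Pi'$ of total capacity $F$, in time polynomial in $F$ and the number of layers, such that:*

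*(i) if $\Pi$ has a routing of value $F_0$ and size $k$, then $\Pi'$ has a full routing of size $k+F-F_0$;*

*(ii) if $\Pi'$ has a full routing of size $k$, then $\Pi$ has a routing of size at most $k$ and value at least $F_0-k$.*

*Proof.* Perform each resizing one unit at a time. Pad each layer on the right with boxes of capacity 1, up to total capacity $F$. To increase a capacity by one, bring a padding box to the required place by swaps. Merge it with the box concerned, or leave it there if a new box is being inserted. To decrease a capacity, do the reverse.

A routing of $\Pi$ is a routing of $\Pi'$ if each route follows its box through the swaps. Completing it by routes of weight 1 gives (i). Conversely, a route of weight at least 2 in $\Pi'$ never enters a box of capacity 1, so it defines a route of $\Pi$. Discarding the routes of weight 1 gives (ii). □

## 3 Approximation Algorithms

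Until Theorem 3.7, no constraint is imposed, and we are given an integer $K\ge\max\{2,OPT\}$. We construct two decompositions. The first has $O(K+K\log h/\log K)$ segments. The second has $O(K^5\log K)$ segments, whatever the value of $h$.

### 3.1 Cutting the Rows into Pieces

A *piece* is a row vector equal to a positive integer, its *weight*, on an interval of positions and to zero elsewhere. The *scale* of a positive integer $x$ is $\lfloor\log x\rfloor$. Let $L$ be the scale of $h$. We shall write each row as a sum of pieces in such a way that all rows respect the same small budget for each scale.

Scan a row $a_1,\dots,a_N,a_{N+1}=0$ from left to right, maintaining a stack of *frames*. Each frame has a positive *key*. At position $j$, proceed as follows.

1. Remove all frames with key greater than $2a_j$.
2. If the stack is non-empty and its top frame has key at least $a_j/2$, assign $j$ to that frame.
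3. Otherwise, if $a_j>0$, remove all frames with key greater than $a_j/8$. Then push a new frame with key $a_j$ and assign $j$ to it.

Keys grow by a factor of at least 8 from one frame of the stack to the next. The entries assigned to a frame with key $v$ lie in $[v/2,2v]$. The scale of a frame is that of its key.

A frame pushed at $o$ and removed at $o'$ has *lifetime* $[o,o')$. Its *level* at a position of its lifetime is the last entry assigned to it so far. Its *thickness* is its level minus the level of the frame directly beneath it, if there is one. The thickness lies in $[v/4,2v]$, and the thicknesses at position $j$ add up to $a_j$.

A *step* of a frame is an interval $(j,j']$ such that $j<j'$ are consecutive positions assigned to that frame and $\delta=a_{j'}-a_j\ne0$. Positions are only assigned to the top frame. Hence the thickness of a frame changes only at the right ends of its steps, and it changes there by $\delta$.

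Frames and steps are together called *jobs*. Each job has a *window* of scales. A frame of scale $s$ has window $[s,s]$, and a step of this frame has window

$$\big[\min\{\lfloor\log|\delta|\rfloor,s\},\ s\big].$$

The window reflects the fact that a small step can be produced as the difference of two larger weights.

If $a_j=a_{j-1}$, then no frame is pushed at $j$ and no step ends there. By Lemma 1.1, each row therefore has at most $2K$ jobs.

Let $J(p,q)$ be the maximum, over all rows, of the number of jobs whose window is contained in $[p,q]$. We seek integers $n_0,\dots,n_L$ such that

$$n_p+\dots+n_q\ge J(p,q)\qquad\forall\,0\le p\le q\le L.\tag{3}$$

In terms of partial sums, (3) is a system of difference constraints on an acyclic network, like the potential problems of [8]. A solution minimizing $\sum_sn_s$ is found by a longest path computation.

The lower bounds in the next proof extend a count of total weights used in the preprint version of [5].

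**Lemma 3.1.** *An optimal solution of (3) satisfies $\sum_s n_s\le320K+L+1$.*

*Proof.* Let $\alpha_k$ be the coefficients of an optimal decomposition, and put

$$\varphi_s=2^{-s}\sum_{k:\ \alpha_k<2^{s+4}}\alpha_k .$$

Summing a geometric series for each $k$ gives $\sum_s\varphi_s\le32K$. It suffices to prove $J(p,q)\le10\sum_{s=p}^q\varphi_s$, for then $n_s=\lceil10\varphi_s\rceil$ is feasible.

Fix a row. Say that a segment *separates* $(j,j']$ if it contains exactly one of the positions $j,j'$ in this row. The separating segments have total weight at least $|a_j-a_{j'}|$, and each has weight at most $\max\{a_j,a_{j'}\}$. Each has a leaf in $(j,j']$. So a segment separates at most two members of any family of disjoint intervals.

*Frames.* The intervals $(o,o']$ of the frames of scale $s$ are disjoint. If such a frame has key $v=a_o$, then either $a_{o'}<v/2$ or $2v<a_{o'}<8v$. Its interval is therefore separated by segments of total weight at least $2^{s-1}$, each of weight less than $2^{s+4}$. Hence there are at most $4\varphi_s$ frames of scale $s$.

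*Steps.* Let $(j,j']$ be a step of a frame $f$. Every position strictly between $j$ and $j'$ is assigned to a frame above $f$, pushed after $j$ and removed by time $j'$. It follows that any two steps are disjoint or nested.

Consider the steps whose windows lie in $[p,q]$. Call such a step *outer* if it contains another one.

Suppose that an outer step of $f$ contains such a step of a frame $g$. Let $f'$ be the frame directly above $f$ during the lifetime of $g$, possibly $g$ itself. The scale of $f'$ lies between those of $f$ and $g$, hence in $[p,q]$. Moreover, $f'$ was pushed inside the outer step, so it determines that step. Thus there are at most $4\sum_{s=p}^q\varphi_s$ outer steps.

The remaining steps are disjoint. Each has $|\delta|\ge2^p$, and its two entries are less than $2^{q+2}$. Their number is therefore at most

$$2\sum_{k:\ \alpha_k<2^{q+2}}\min\{1,\alpha_k2^{-p}\}\le2\sum_{s=p}^q\varphi_s .$$

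For the last inequality, count $\alpha_k$ in $\varphi_p$ if $\alpha_k<2^p$, and otherwise in $\varphi_s$ with $s=\min\{\lfloor\log\alpha_k\rfloor,q\}$. Adding the three bounds completes the proof. □

**Lemma 3.2.** *In polynomial time, every row can be written as a sum of at most $4K$ pieces so that the following holds. If $m_s$ is the largest number of pieces of scale $s$ in a row, then $\sum_sm_s=O(K+L)$.*

*Proof.* Take an optimal solution of (3). By Hall's theorem, the jobs of each row can be given scales in their windows so that scale $s$ is given at most $n_s$ times. If a step is given the scale $\sigma$, then $|\delta|<2^{\sigma+2}$. We call $2^{\sigma+3}$ the *reserve* of this step.

Consider a frame of scale $s$. Cut its lifetime into intervals by scanning its steps in order. Attach a step $(j,j']$ to the current interval if the total reserve attached to that interval remains at most $2^{s-3}$. Otherwise start a new interval at $j'$, and attach this step to no interval. Each cut accounts for more than $2^{s-3}$ of reserve. So the number of intervals is at most $1+64\sum2^{\sigma-s}$, the sum being over the steps of the frame.

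Let $[\ell,r)$ be one of these intervals. For each step $(j,j']$ attached to it, create two pieces:

$$\text{weight }2^{\sigma+3}\text{ on }[\ell,j'),\qquad\text{weight }2^{\sigma+3}+\delta\text{ on }[j',r).$$

Their scales are $\sigma+2$ or $\sigma+3$. Create also a *base piece* on $[\ell,r)$, whose weight is the thickness at $\ell$ minus the attached reserves. This weight is an integer in $[2^{s-3},2^{s+2})$. Together, these pieces add up to the thickness of the frame on $[\ell,r)$.

We have created at most two pieces per job. In any row, the frames of scale $s$ produce at most

$$b_s=n_s+64\sum_{\sigma\le s}n_\sigma2^{\sigma-s}$$

base pieces, all with scales in $[s-3,s+1]$. Since $\sum b_s\le129\sum n_s$, Lemma 3.1 gives

$$\sum m_s\le5\sum b_s+4\sum n_s=O(K+L).\qquad\square$$

### 3.2 Choosing the Coefficients

We now construct one multiset $U$ of positive integers such that, in every row, the weights of the pieces are sums of disjoint parts of $U$. This gives a decomposition with $|U|$ segments. Indeed, in each row, the segment with coefficient $u\in U$ is open on the piece that uses $u$, and is closed if no piece does.

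We write each digit of a weight as a sum of two numbers. The freedom in choosing these numbers lets us spread the demand evenly, as in batch codes [11].

**Lemma 3.3.** *Consider $n$ requests. Each offers at least $Y>0$ ordered pairs of values, in which no value occurs twice in the same coordinate. A pool containing $\lceil4n/Y\rceil+1$ copies of every value can serve each request with one of its pairs, without reusing a copy.*

*Proof.* Serve the requests greedily. Before any request, fewer than $2n$ copies have been used. So fewer than $Y/2$ values have less than two copies left, and these values rule out fewer than $Y$ pairs. □

**Proposition 3.4.** *A decomposition with $O(K+K\log h/\log K)$ segments can be found in polynomial time.*

*Proof.* Let $B$ be the power of 2 with $\sqrt K\le B<2\sqrt K$. For $0\le s\le L$, let $i(s)$ be the largest $i\ge0$ with $4B^i\le2^s$, or 0 if there is none. Put $Y_s=2^s/B^{i(s)}$, an integer smaller than $4B$. We use two kinds of pools.

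- For each $i<i(L)$, the $i$-th *digit pool* contains $\lceil16K/B\rceil+1$ copies of $eB^i$ for every integer $0\le e<B$.
- For each $s$, the $s$-th *leading pool* contains $\lceil8m_s/Y_s\rceil+1$ copies of $eB^{i(s)}$ for every integer $0\le e<2Y_s$.

Fix a row, and consider a piece of weight $x$ and scale $s$. For $i=0,\dots,i(s)-1$ in turn, subtract two members of the $i$-th digit pool so that the remainder becomes divisible by $B^{i+1}$. This prescribes $e+e'$ modulo $B$, which leaves $B$ pairs to choose from.

Less than $2B^{i(s)}$ is subtracted in total, and nothing is subtracted unless $Y_s\ge4$. So the remainder is $yB^{i(s)}$ with $Y_s/2\le y<2Y_s$. We write it as a sum of two members of the $s$-th leading pool, for which $y+1$ pairs are available.

The row makes at most $4K$ requests to each digit pool and at most $m_s$ requests to the $s$-th leading pool. By Lemma 3.3, all of them can be served.

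Let $U$ be the union of the pools, with zeros omitted. By Lemma 3.2,

$$|U|\le\frac{L}{\log B}(16K+2B)+\sum_{s=0}^L(16m_s+16B)=O\Big(K+\frac{KL}{\log K}\Big).\qquad\square$$

### 3.3 Matrices with a Small Optimum

Proposition 3.4 gains little when $K$ is small. For this case we adapt the decomposition technique of Frank and Tardos [10], with bounds depending on $K$ rather than on the number of entries.

We use the following result of Lenstra, Lenstra and Lovász [14]. Given rationals $y_1,\dots,y_n$ and $0<\epsilon<1$, one can find in polynomial time an integer $1\le q\le2^{n(n+1)/4}\epsilon^{-n}$ such that every $qy_i$ is within $\epsilon$ of an integer.

Let $V\subseteq\mathbb Q^{MN}$ be the span of the segments of an optimal decomposition. The algorithm does not know $V$.

**Lemma 3.5.** *Given a non-zero non-negative vector $y\in V$, one can find in polynomial time a non-zero non-negative integer vector $v\in V$ whose support is contained in that of $y$ and whose entries are at most $2^{O(K^3\log K)}$.*

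*Proof.* Rescale $y$ so that its largest entry is 1. Put $\Gamma=(K+1)!$ and $\epsilon=\Gamma^{-K-4}$.

Regard the coordinates as linear forms on $V$. An independent set $J$ of coordinates has size at most $K$. Since $V$ is spanned by at most $K$ binary vectors, Cramer's rule gives, for each coordinate $j$ depending on $J$, an integer relation

$$d\,x_j=\sum_{i\in J}c_ix_i\quad\forall x\in V,\qquad d\ge1,\quad d+\sum_i|c_i|\le\Gamma.\tag{4}$$

Here $d$ is the absolute value of a fixed minor and depends only on $J$.

Start with $J=\varnothing$. Apply the result of [14] to $(y_i)_{i\in J}$ to obtain $q$, taking $q=1$ if $J$ is empty. For every coordinate $j$, use continued fractions to find a fraction $w_j$ closest to $qy_j$ among those with denominator at most $\Gamma$.

If $j$ depends on $J$, then (4) gives $|qy_j-w_j|\le\Gamma\epsilon$. So if this inequality fails for some $j$, we can add $j$ to $J$ and start again, and $J$ remains independent. After at most $K$ restarts, the inequality holds for every $j$.

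The vector $w$ is now non-negative. It vanishes wherever $y$ does, and its largest entry is $q$. Consider the relations (4) for a maximal independent set $J^*$. Each number $dw_j-\sum c_iw_i$ has denominator at most $\Gamma^{K+1}$ and absolute value at most $\Gamma^2\epsilon<\Gamma^{-K-1}$, so it is zero.

Hence $w\in V$. The same relations show that the entries of $w$ have a common denominator of at most $\Gamma^{K+1}$. Multiplying $w$ by its least common denominator gives $v$. □

**Proposition 3.6.** *A decomposition with $O(K^5\log K)$ segments can be found in polynomial time.*

*Proof.* Start with $y=I$. While $y\ne0$, find $v$ by Lemma 3.5, and subtract from $y$ the largest multiple $\lambda v$ that keeps it non-negative.

Each $v$ is positive in a coordinate where all later ones vanish. The vectors found are thus linearly independent, and there are at most $K$ of them. Each round multiplies the common denominator of $y$ by at most an entry of $v$, so all numbers have polynomial length.

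We obtain $I=\sum_{t\ge1}\lambda_tv_t$. The vector $v_0=I-\sum_{t\geq1}\lfloor\lambda_t\rfloor v_t$ is again a non-negative integer vector of $V$ with entries at most $2^{O(K^3\log K)}$. By Lemma 1.1, each of $v_0,v_1,\dots$ has a decomposition with $O(K^4\log K)$ segments. Combining these with the multipliers $1,\lfloor\lambda_1\rfloor,\dots$ gives the result. □

**Theorem 3.7.** *The minimum number of segments can be approximated in deterministic polynomial time within the following ratios:*

*(i) $O\big(\min\{1+\log D/\log(OPT+1),\ OPT^5\}\big)$, and hence $O(\log D/\log\log D)$, without constraints;*

*(ii) $O(\log h/\log\log h)$ under the interleaf distance constraint, uniformly in $c\ge1$;*

*(iii) $O(c\log h/\log\log h)$ under the interleaf distance and interleaf motion constraints together.*

*Proof.* Run the algorithms of Propositions 3.4 and 3.6 for $K=2,\dots,MN+1$. Discard any run that fails or exceeds its time bound, and keep the best valid decomposition.

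Consider the value $K=\max\{2,OPT\}$. A row increases only at left leaf positions, so $h\le KD$. This gives the first ratio in (i). If $K\ge(\log D)^{1/6}$, the first term of the minimum is $O(\log D/\log\log D)$. Otherwise the second term is at most $(\log D)^{5/6}$. Parts (ii) and (iii) follow from (i) and Proposition 2.1. □

### 3.4 A Consequence of Any Further Improvement

Fix an integer $k\geq1$ and a rational $0<\gamma\le1$. Let $u_1,\dots,u_n$ be integers in $[0,2^b)$, where $b=\lceil n^\gamma\rceil$. A *planted sample* is the sum modulo $2^b$ of $k$ of these numbers, with independent uniform indices.

For random $u_i$, telling planted samples from uniform ones is a version of the planted $k$-SUM problem (see [1]), with longer numbers than usual. The algorithms we know for it have an exponent that grows with $k$. The next result is therefore evidence that the ratio in Theorem 3.7 is optimal, although it is not an NP-hardness result.

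**Proposition 3.8.** *Suppose that the unconstrained problem has a polynomial-time algorithm with ratio $o(\log h/\log\log h)$. Then there is a constant $C$, independent of $k$ and $\gamma$, such that for large $n$ one can distinguish $bn^2$ planted samples from $bn^2$ uniform samples in time $n^C$, with error probability $o(1)$.*

*Proof.* Add $k2^b$ to each sample. Place the results in a $b\times2n^2$ matrix, alternating with zero columns.

In the planted case, each non-zero entry is a sum of $k$ numbers $u_i$ and at most $k$ copies of $2^b$. By the Chernoff bound, with probability $1-o(1)$ no row uses any index more than $2kn$ times. Then $2kn$ copies of each $u_i$ and $kn^2$ copies of $2^b$ suffice as coefficients, so $OPT\le3kn^2$. Since $\log h/\log\log h=\Theta(b/\log n)$, the algorithm returns $o(bn^2/\log n)$ segments.

In the uniform case, the matrix is uniformly distributed over $2^{b^2n^2}$ possibilities. For large $n$, a segment and its coefficient can be chosen in at most $(k+1)2^b(2n^2+1)^{2b}\le n^{5b}$ ways. So $OPT>bn^2/(6\log n)$ with probability $1-o(1)$. Comparing the size of the output with this threshold distinguishes the two cases. □

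## 4 Hardness under the Interleaf Motion Constraint

Our starting point is a theorem of Dinur, Fischer, Kindler, Raz and Safra, which we state in the form that we need.

**Theorem 4.1** ([6])**.** *For every $0<\gamma<1$ there is an integer $\kappa$ for which the following problem is NP-hard. The input is a system of $n$ constraints, each on at most $\kappa$ variables over an alphabet of size at most $n$. The task is to distinguish satisfiable systems from those in which no assignment satisfies more than a fraction $2^{-\log^\gamma n}$ of the constraints.*

We may assume that each constraint on its own is satisfiable.

We encode such a system by a program. Heavy routes choose a satisfying assignment for each constraint. Light routes test these choices by passing through the capacity that remains, as in the two-commodity reduction of Even, Itai and Shamir [9]. Two difficulties are specific to our setting. Light routes can enter every box that they have to cross. They must also be shared by many copies of the system, so that they do not dominate the size of the routing.

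**Proposition 4.2.** *Fix $\kappa$. Given such a system and an integer $t\ge1$, one can construct a tight program and an integer $k_0$ with the following properties.*

*(i) If the system is satisfiable, then there is a full routing of size at most $k_0$.*

*(ii) If there is a full routing of size at most $tk_0$, then some assignment satisfies a fraction at least $\frac12(100t)^{-\kappa}$ of the constraints.*

*The running time and the total capacity are polynomial in $n$ and $t$.*

*Proof.* We first describe the program and then prove the two properties.

*Lanes and tests.* A *lane* is a pair $(e,a)$, where $e$ is a constraint and $a$ is an assignment of its variables that satisfies it. Let $A_e$ be the set of lanes of $e$, and let $R\le n^{\kappa+1}$ be the total number of lanes. Order the lanes so that each $A_e$ is consecutive.

For each variable $z$, fix a constraint $e_z$ containing it. For each lane $(e,a)$ and each variable $z$ of $e$ with $e\ne e_z$, form the set

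$$\{(e,a)\}\cup\{(e_z,a')\in A_{e_z}:a'(z)\ne a(z)\}.\tag{5}$$

Let $T_1,\dots,T_p$ be those sets (5) that contain at least two lanes. Thus $p\le\kappa R$. An assignment satisfying the whole system selects one lane in each $A_e$ and at most one lane in each $T_q$.

Put

$$g=2000t^2n,\qquad\beta=P=\kappa R^2g,\qquad W=g\beta,\qquad Q=2RW,$$

$$k_0=3QPn,\qquad d_q=(|T_q|-1)W.$$

Call a route *light* if its weight is at most $\beta$, and *heavy* otherwise.

*Sweeps.* Let $X$ and $X'$ be boxes, with $X$ to the left of $X'$. A *sweep from $X$ to $X'$* inserts a box of capacity $\beta$ immediately to the left of $X$, swaps it in turn with all boxes from $X$ to $X'$, and deletes it.

A sweep cannot change the box of a heavy route. It can move a light route only to the right, and only within the range from $X$ to $X'$. It can carry a route of weight $\beta$ from $X$ to $X'$ whenever $X'$ has room for it.

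*The program $\Pi$.* The first layer consists of $Q$ consecutive *groups*. A group starts with *reservoirs* of capacities $d_p,\dots,d_1$, followed by $P$ *blocks*. A block has one box of capacity $W$ for each constraint.

The groups are processed one at a time, and within a group the blocks are processed from left to right. When a block is reached, the reservoirs are immediately to its left, and the following moves are made.

1. Enlarge the box of each constraint $e$ to capacity $|A_e|W$. Split it into boxes of capacity $W$, one for each lane. We identify the lanes with these boxes.
2. For $q=1,\dots,p$, perform *test $q$*. Its *inlet* is the reservoir of capacity $d_q$, which is now immediately to the left of the lanes.
   - Insert a box of capacity $d_q$, the *outlet*, immediately to the right of the lanes.
   - For each lane $i\in T_q$, from left to right, make $g$ *filling* sweeps from the inlet to lane $i$, followed by $g$ *emptying* sweeps from lane $i$ to the outlet.
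   - Delete the inlet.
3. Merge the lanes of each constraint, and shrink the resulting box to capacity $W$.

The outlets now stand to the right of the block, in the order $d_p,\dots,d_1$. They are the reservoirs for the next block.

Let $F_0$ be the total capacity of the first layer. No layer exceeds it by more than

$$(R-n)W+(R-1)W+\beta\le Q.$$

The required tight program is obtained from $\Pi$ by Lemma 2.3. All its parameters are polynomial in $n$ and $t$.

*Proof of (i).* Put a route of weight $W$ in every box of every block, and send it through the lane selected by a satisfying assignment. Fill the reservoirs with routes of weight $\beta$. There are $\sum_qd_q/\beta\le P$ of these in each group.

In test $q$, choose $|T_q|-1$ lanes of $T_q$ that contain no heavy route. Send $g$ light routes from the inlet to the outlet through each of them. This empties the inlet.

We obtain a routing of $\Pi$ with value $F_0$ and size at most $QPn+QP$. Lemma 2.3 gives a full routing of size at most $QPn+QP+Q\le k_0$.

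*Proof of (ii): choosing a block.* By Lemma 2.3, $\Pi$ has a routing of size at most $3tQPn$ and value at least $F_0-3tQPn$. Routes never change group. Define the *deficit* of a group as its unused capacity in the first layer. This is also its unused capacity before and after the processing of each block.

Fewer than a third of the groups have deficit greater than $9tPn$. Fewer than a third of the blocks initially contain more than $9tn$ routes. Hence some block initially contains at most $9tn$ routes and belongs to a group with deficit $\eta\le9tPn$. We study the processing of this block.

Let $\lambda\le9tn\beta$ be the total weight of the light routes initially in the block. Then

$$\lambda+\eta\le18tn\beta\le\theta,\qquad\text{where }\theta=\frac W{100t}.$$

Let $x_i$ be the total weight of the heavy routes in lane $i$. It is constant throughout the tests. Write $x(T)=\sum_{i\in T}x_i$. Every box of the block has initial load at least $W-\eta$, so

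$$W-\theta\le x(A_e)\le W\qquad\forall e.\tag{6}$$

*Proof of (ii): what the tests enforce.* We claim that a route going from the inlet to the outlet in test $q$ is, for some $i\in T_q$, in lane $i$ when the filling sweeps for $i$ end.

Such a route must be moved by an emptying sweep. Consider the first one that moves it, and let $i$ be the lane of this sweep. Until then, the route has been moved only by filling sweeps ending at lane $i$ or to its left. So it is not to the right of lane $i$. The emptying sweep affects nothing to the left of lane $i$. The route is therefore in lane $i$, and it has been there since the filling sweeps for $i$ ended. This proves the claim.

Consequently, the routes going from the inlet to the outlet have total weight at most $\sum_{i\in T_q}(W-x_i)$. Any other route reaching the outlet is light and was in a lane when test $q$ began.

Let $\eta_q$ be the unused capacity of the outlet after test $q$. This outlet is not touched again while the block is processed, so $\sum_q\eta_q\le\eta$. Test $q'$ brings weight at most $d_{q'}$ into the lanes and takes weight $d_{q'}-\eta_{q'}$ out. Hence the light routes in the lanes at the start of test $q$ weigh at most $\lambda+\sum_{q'<q}\eta_{q'}$. It follows that

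$$d_q-\eta_q\le|T_q|W-x(T_q)+\lambda+\sum_{q'<q}\eta_{q'}.$$

Since $d_q=(|T_q|-1)W$, we conclude that

$$x(T)\le W+\theta\qquad\text{for every set }T\text{ of the form (5)}.\tag{7}$$

For sets consisting of one lane, (7) is trivial.

*Proof of (ii): finding an assignment.* We finish with a standard list-decoding argument; compare [7]. For each variable $z$, let $\mathcal L_z$ be the set of values $w$ such that

$$x\big(\{(e_z,a')\in A_{e_z}:a'(z)=w\}\big)\ge\theta.$$

By (6), $|\mathcal L_z|\le100t$.

At least half of the constraints have at most $18t$ routes in their box. By (6), each such constraint $e$ has a lane $(e,a)$ with

$$x_{(e,a)}\ge\frac{W-\theta}{18t}\ge3\theta.$$

We show that $a(z)\in\mathcal L_z$ for every variable $z$ of $e$. This is clear if $e=e_z$. Otherwise, by (7), the lanes of $e_z$ that disagree with $a$ on $z$ carry heavy weight at most $W-2\theta$. By (6), those that agree carry at least $\theta$.

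Now give each variable an independent uniform value from its list, or any value if the list is empty. Each of the constraints just considered is satisfied with probability at least $(100t)^{-\kappa}$. Taking expectations proves (ii). □

**Theorem 4.3.** *For every $\varepsilon>0$, it is NP-hard to approximate the minimum number of segments under the interleaf motion constraint within a factor $2^{\log^{1-\varepsilon}(MNh)}$. This holds even for matrices with one non-zero entry per row and $h\le N$. It also holds if only decompositions of minimum beam-on time are allowed.*

*Proof.* We may assume that $\varepsilon<1$. Choose $\gamma$ with $1-\varepsilon<\gamma<1$, and take a system as in Theorem 4.1 with $n$ large. Let $t$ be the largest integer such that $(100t)^\kappa\le2^{\log^\gamma n}/4$. Apply Proposition 4.2 and then Proposition 2.2. In polynomial time we obtain a matrix of the required form with $MNh\le n^{O(1)}$.

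If the system is satisfiable, some decomposition of minimum beam-on time has at most $k_0$ segments. If no assignment satisfies more than a fraction $2^{-\log^\gamma n}$ of the constraints, every decomposition has more than $tk_0$ segments. Finally, $\log t=\Omega(\log^\gamma n)$, so $t\ge2^{\log^{1-\varepsilon}(MNh)}$ for large $n$. □

The distance constraint is vacuous when $c\ge N$. So, unless P = NP, the factor $c$ in Theorem 3.7(iii) cannot be replaced by any power of $\log(2c)$.
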